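# Linear Value Equivalence on Policy-Improvement Paths: All Paths Suffice for Sample-Efficient Online Learning, One Does Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask on which policies a linear model class must be value equivalent for a finite-horizon MDP to be learnable from polynomially many episodes. Given a base policy and known features, it suffices that the features represent the action values on all policy-improvement paths from the base policy, and even on a subfamily of them that we call sweeps. This follows from an oracle inequality that holds for every MDP and every feature map. The number of episodes does not depend on the numbers of states and actions, but the algorithm is not computationally efficient. A single path does not suffice. With exponentially many actions, learning can take exponentially many episodes even when the features represent, to any prescribed accuracy, the paths of policy iteration, conservative policy iteration and natural policy gradient, and almost all sweeps.

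## 1 Introduction

Value-aware and value equivalent (VE) model learning [5, 8] ask a model to get right only the predictions that planning will use. Proper value equivalence [7] still asks for the value of every policy, which is often too much for a small model. The manuscript [1] proposes to ask only for the policies on a *policy-improvement path*, as Dabney et al. [4] had proposed for representations. Its first theorem concerns a planner that already holds such a model. Since the path is unknown before training, a basic question remains: if a model class can be value equivalent on improvement paths, can a good policy be learned from interaction?

For linear features the two extremes are understood. If the features represent the action values of all policies, polynomially many episodes suffice [17]. If they represent only the optimal action values, exponentially many may be needed [16, 15]. Improvement paths lie in between. We show that the boundary between polynomial and exponential runs through them.

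We first study value equivalence on all improvement paths from a given base policy $\pi_0$, in episodic MDPs with $d$ known features and horizon $H$. We show that $\mathrm{poly}(d,H,1/\epsilon)$ episodes then suffice to find an $\epsilon$-optimal policy. Only the *sweeps* are needed. These paths improve one state at a time, from the last layer to the first. The features then have to predict the value of $\pi_0$ and the chance of reaching each state where $\pi_0$ errs. The rest of the environment is arbitrary.

The result follows from an oracle inequality with no realizability assumption. The learner competes with the endpoint of every improvement rule in a given finite set, up to a penalty for the VE error on that rule's sweeps.

We then study value equivalence on one path. We construct MDPs with exponentially many actions in which $O(H^4)$ features represent, to any prescribed accuracy, the whole path of policy iteration. The same features represent the paths of conservative policy iteration and natural policy gradient for all step sizes, and almost all sweeps. Every learner nevertheless needs $\Omega(2^H/H)$ episodes.

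The positive result is statistical. Our algorithm searches an exponentially large set, and its $\epsilon^{-6}$ rate is worse than the $\epsilon^{-2}$ rate that [17] obtains under the all-policy assumption.

## 2 Preliminaries

**Episodic MDPs.** The finite state space is split into layers $\mathcal S_1,\dots,\mathcal S_H$, with $\mathcal S_1=\{s_1\}$. The action set $\mathcal A$ is finite, and each transition leads to the next layer. The rewards collected from any layer to the end of an episode sum to a number in $[-1,1]$. Policies are Markov and may be stochastic. We write $V^\pi$ and $Q^\pi$ for their values and $J(\pi)=V^\pi(s_1)$.

The learner knows the state and action sets, the features and a base policy $\pi_0$. It learns about rewards and transitions only by running episodes from $s_1$.

For a function $f$ of state-action pairs, or of states alone, let

$$f(s,\pi)=\sum_a\pi(a|s)f(s,a),\qquad \pi[f]=\mathbb E_\pi\Big[\sum_{h=1}^H f(s_h,a_h)\Big].$$

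All norms of functions are sup norms. We measure action values relative to the base policy:

$$A^\sigma(s,a)=Q^\sigma(s,a)-Q^\sigma(s,\pi_0),\qquad g^\sigma(s)=A^\sigma(s,\sigma).$$

We call $g^\sigma$ the *gain* of $\sigma$. The performance difference lemma [11] states that $J(\sigma)-J(\pi)=\pi[V^\sigma-Q^\sigma]$ for all policies $\sigma,\pi$. In our notation,

$$J(\sigma)-J(\pi)=\pi[g^\sigma-A^\sigma]. \tag{1}$$

Taking $\sigma=\pi_0$ gives $J(\pi)=J(\pi_0)+\pi[A^{\pi_0}]$.

**Linear Value Equivalence.** Let $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ be a feature map, where $d\ge1$ counts the features of all layers together. Define the space of centered linear functions and the *VE error* of a policy by

$$\mathcal L=\{(s,a)\mapsto\langle\phi(s,a)-\phi(s,\pi_0),\theta\rangle:\theta\in\mathbb R^d\},\qquad e(\pi)=\min_{\ell\in\mathcal L}\|A^\pi-\ell\|.$$

Consider any class of models whose predicted action values are linear in $\phi$, such as models with linear rewards and transitions [10]. If some model in the class predicts $Q^\pi$ within $\eta$, then $e(\pi)\le2\eta$. Different policies may be served by different models. No bound on $\theta$ is assumed.

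**Improvement Rules.** An improvement rule $R$ maps a state $s$ and a vector $x\in\mathbb R^{\mathcal A}$ with $\langle\pi_0(\cdot|s),x\rangle=0$ to a distribution $R(s,x)$ over actions. We require that

$$G_R(s,x)=\langle R(s,x),x\rangle$$

be nonnegative and 1-Lipschitz in $x$ for the sup norm. The *endpoint* $\pi^R$ is defined by backward induction from $\pi^R(\cdot|s)=R(s,A^{\pi^R}(s,\cdot))$. There are three main examples.

- The *greedy* rule, with fixed tie-breaking, has $G_R=\max_a x(a)$. Its endpoint is an optimal policy $\pi^*$.
- The *$\Delta$-greedy* rule mixes the greedy action with $\pi_0$ so that $G_R=(\max_a x(a)-\Delta)_+$. It loses at most $\Delta$ per layer, so its endpoint is $H\Delta$-optimal.
- For a set $Z$ of states, the *$Z$-greedy* rule is greedy on $Z$ and plays $\pi_0$ elsewhere. Its endpoint is the best policy that agrees with $\pi_0$ outside $Z$.

## 3 Value Equivalence on All Improvement Paths

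Fix a rule $R$. List the states so that later layers come first, in any order within a layer. Starting from $\pi_0$, switch the states to $\pi^R$ one at a time in this order. We call the resulting sequence of policies a *sweep*. Let $\mathfrak P(R)$ be the set of policies that lie on some sweep, and let

$$e(R)=\max_{\sigma\in\mathfrak P(R)}e(\sigma).$$

To see what this quantity asks of a model, let $N_y(s,a)$ be the probability of visiting state $y$ at a later step after taking $a$ in $s$ and then following $\pi_0$. Let $\bar N_y(s,a)=N_y(s,a)-N_y(s,\pi_0)$.

**Proposition 1.** *Let $g$ be the gain of $\pi^R$.*

1. *Every sweep is a policy-improvement path: no step lowers the value of any state.*
2. *$e(R)=0$ if and only if $\mathcal L$ contains $A^{\pi_0}$ and contains $\bar N_y$ for every state $y$ with $g(y)>0$.*
3. *For every state function $u$ with $0\le u\le g$, there are $b\in[0,2]$ and a function $f$ with $\|f\|\le2$ and $\min_{\ell\in\mathcal L}\|f-\ell\|\le2He(R)$ such that $\pi[u]=b+\pi[f]$ for every policy $\pi$.*

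*Proof.* See Appendix 7.1. □

Thus, if $\pi_0$ errs at $k$ states, then $k+1$ features can be exact on all greedy sweeps, however large the MDP is.

Value equivalence on all policies can cost far more. Take $H=2$, let action $a\in\{0,\dots,N\}$ lead from $s_1$ to state $a$ with reward 0, and let $\pi_0$ always play 0. In the second layer, action 0 pays 0. The other actions pay $+1$ at state 1 and $-1$ elsewhere. Two features are exact on all greedy sweeps. As $\pi$ ranges over all policies, however, $(A^\pi(s_1,a))_{a\ge2}$ takes every value in $\{-1,0\}^{N-1}$. No proper subspace is within distance less than $1/2$ of all these points, so at least $N-1$ features are needed.

If $\pi_0$ has full support, it errs wherever the optimal action values are not all tied. The greedy rule then saves little over the all-policy requirement. The other two rules still discard the states whose gains are small or lie outside $Z$.

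Our main result holds for every MDP of Section 2 and every feature map.

**Theorem 1.** *Let $\mathcal R$ be a finite nonempty set of improvement rules, let $\epsilon,\delta\in(0,1)$, and let $\iota=\log(2dH/\epsilon)$. There is an algorithm, with unrestricted computation, that uses*

$$\tilde O\left(\frac{d^6H^6}{\epsilon^6}\Big(d+\log\frac{|\mathcal R|}{\delta}\Big)\right)$$

*episodes and returns a policy $\hat\pi$ such that, with probability at least $1-\delta$,*

$$J(\pi^R)-J(\hat\pi)\le\epsilon+C\,dH^{3/2}\iota\sqrt{e(R)}\qquad\text{for all }R\in\mathcal R.$$

*Here $C$ is an absolute constant, and $\tilde O$ hides powers of $\iota$.*

*Proof.* See Appendix 7.3. □

Taking the greedy rule alone and applying Proposition 1 answers the question of the introduction.

**Corollary 1.** *If $Q^\pi$ is linear in $\phi$ for every policy $\pi$ on a policy-improvement path from $\pi_0$, then $\tilde O(d^7H^6\epsilon^{-6}\log(2/\delta))$ episodes suffice to find an $\epsilon$-optimal policy with probability at least $1-\delta$.*

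The same conclusion holds under a self-referential condition in the spirit of [1]. Suppose that some linear model predicts action values correctly on its *own* greedy sweeps. Its optimal policy is then greedy for its true action values, so that policy is $\pi^*$ and the model's sweeps are the true ones.

Theorem 1 also applies when the features cannot represent $Q^*$. Let $\mathcal R$ contain the $Z$-greedy rules for exponentially many sets $Z$. The learner then matches the best improvement available within any of these sets whose sweeps have zero VE error, without being told which sets those are.

## 4 Online Learning with Linear VE Models

### 4.1 Testing a Model on Past Policies

The algorithm takes an accuracy $\epsilon\in(0,1]$. For a large absolute constant $C_0$, set

$$q=\lceil C_0d\,\iota\rceil,\qquad K=\Big\lceil\frac{192Hq}{\epsilon}\Big\rceil,\qquad\beta=\frac{\epsilon}{192Kq},\qquad\zeta=\frac{\beta}{5H^2}. \tag{2}$$

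Let $\mathcal N$ be a $\zeta$-net of the ball $\{\ell\in\mathcal L:\|\ell\|\le3\}$, contained in that ball. By the usual volume bound we may take $|\mathcal N|\le(7/\zeta)^d$.

A *candidate* is a pair $c=(R,\ell_c)\in\mathcal C=\mathcal R\times\mathcal N$. It proposes a policy and claims a gain:

$$\pi_c(\cdot|s)=R(s,\ell_c(s,\cdot)),\qquad g_c(s)=\ell_c(s,\pi_c)\in[0,3].$$

Iteration $k$ selects a candidate, whose components we denote by $\ell_k,\pi_k,g_k$, and runs $\pi_k$ for

$$n=\big\lceil C_0H^2\beta^{-2}\big(K\log(2|\mathcal C|)+\log(1/\delta)\big)\big\rceil$$

episodes. Let $\hat J_k$ and $\hat\pi_k[f]$ be the empirical versions of $J(\pi_k)$ and $\pi_k[f]$ on these episodes.

At iteration $k$, a candidate $c$ with a claimed value $v\in[-1,1]$ must pass two tests.

**Value test.** Identity (1) must hold on the data of every past policy:

$$\big|v-\hat J_i-\hat\pi_i[g_c-\ell_c]\big|\le3\beta\qquad\text{for all }1\le i<k. \tag{3}$$

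**Overlap test.** For $1\le t<k$, define

$$u^c_{t,k}=\Big(\min\{g_t,g_c\}-\max_{t<j<k}g_j\Big)_+, \tag{4}$$

where an empty maximum is 0. This is the part of $g_t$ that $c$ also claims and that no candidate in between has claimed. For each $t<k$ there must be $b\in[0,2]$ and $\ell\in\mathcal N$ with

$$\big|\hat\pi_i[u^c_{t,k}]-b-\hat\pi_i[\ell]\big|\le3\beta\qquad\text{for all }1\le i\le t. \tag{5}$$

Since $0\le u^c_{t,k}\le g_c$, this checks the consequence of value equivalence on sweeps given in part 3 of Proposition 1.

**Algorithm 1** Optimistic Learning with Overlap Tests

> **for** $k=1,\dots,K$ **do**
>
> &emsp;Among the pairs $(c,v)$ that pass (3) and (5), select one with the largest $v$, and call that value $v_k$.
>
> &emsp;If no pair passes, stop and return $\pi_0$.
>
> &emsp;Run $\pi_k=\pi_c$ for $n$ episodes and store them.
>
> **end for**
>
> Return the policy $\pi_k$ with the largest $\hat J_k$.

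### 4.2 Convergence Rate

**Theorem 2.** *Algorithm 1 uses at most $Kn$ episodes. With probability at least $1-\delta$, its output satisfies $J(\hat\pi)\ge J(\pi^R)-\epsilon$ for every $R\in\mathcal R$ with $e(R)\le\zeta$. Here $\zeta=\Theta\big(\epsilon^2/(d^2H^3\iota^2)\big)$.*

*Proof.* See Appendix 7.2. □

The usual analysis of optimistic elimination needs the matrix of residuals in (3), indexed by candidates and policies, to have low rank [9]. Our assumptions do not give this. A wrong candidate may claim gains at states whose visit probabilities are far from linear.

The proof splits each claimed gain $g_t$ into a *shared* part, which some later candidate also claims, and a *private* part. Three facts then combine.

- The later candidates passed the overlap test, so the shared part is linear on the data up to and including iteration $t$.
- The private parts of all iterations sum to at most 3 at every state. A typical private part is therefore small on earlier data.
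- On its own data a private part can be large. It is nonnegative, however, so removing it can only enlarge the overestimate $v_t-J(\pi_t)$.

If no iteration found a good policy, removing the private parts would leave a low-rank matrix with a large diagonal and little mass below it. Such a matrix cannot have $K$ rows.

## 5 Value Equivalence on a Single Path

We now consider the paths of particular algorithms, run with exact action values from the uniform policy. Conservative policy iteration [11] moves from $\pi$ to $(1-\alpha)\pi+\alpha\,\mathrm{greedy}(Q^\pi)$ with $\alpha\in[0,1]$. Policy iteration is the case $\alpha=1$. Natural policy gradient moves to the policy proportional to $\pi\exp(\alpha Q^\pi)$ with $\alpha\ge0$. Step sizes may vary with time, and greedy ties go to the lowest-numbered action.

**Theorem 3.** *For every $H\ge2$ and $\xi\in(0,1)$ there is a family of $2^H$ MDPs with common states, common actions (exponentially many in $H$), and a common feature map of dimension $d\le46H^4$, such that the following hold for uniform $\pi_0$.*

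1. *In every member, $e(\pi)\le\xi$ for $\pi=\pi^*$ and for every iterate of policy iteration, conservative policy iteration and natural policy gradient, under every choice of step sizes.*
2. *In every member, at least a $1-\xi$ fraction of the greedy sweeps consist entirely of policies with $e(\pi)\le\xi$.*
3. *Suppose that a learner uses at most $N\ge1$ episodes and, in every member, returns $\hat\pi$ with $J(\hat\pi)>J(\pi^*)-1/4$ with probability at least $1/2$. Then $N\ge2^{H-1}/(H+2)$.*

*Proof.* See Appendix 7.4. □

**Discussion.** Theorems 1 and 3 differ in one quantifier. Small VE error on every greedy sweep gives polynomial sample complexity, while small error on all but an arbitrarily small fraction of them does not. The overlap test shows how the rare sweeps are used: it switches sets of states determined by the learner's earlier candidates, and these sets need not resemble random ones.

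In particular, a model class can be accurate on an algorithm's exact path and on $\pi^*$, the policies singled out in [1], and still not support efficient online learning. Theorem 3 concerns episodes from $s_1$ and makes no claim about learners that can reset to visited states. We do not know whether it holds with a constant number of actions, or whether Theorem 1 can be achieved in polynomial time or at rate $\epsilon^{-2}$.

## 6 Related Work

Value-aware losses were introduced in [5] and the value equivalence principle in [8, 7]. The restriction to improvement paths comes from [4, 1]. Value-targeted regression [2] has regret guarantees when the class contains the true model. Improving layers from last to first is the schedule of policy search by dynamic programming [3].

The closest result is that of Weisz, György and Szepesvári [17], who proved polynomial online sample complexity when all policies have linear action values. Mhammedi [13] obtained an oracle-efficient algorithm under the same assumption, and earlier results used a simulator [12, 18]. We borrow two ideas from [17]. One is that perturbing a policy makes auxiliary functions linearly predictable; part 3 of Proposition 1 is a one-sided version of this. The other is to check such predictions on data. Their algorithm skips states where all actions have nearly equal values. Here the states that may be ignored are those where no action beats $\pi_0$, and other actions may be much worse there. To our knowledge, the overlap test and the split into shared and private gains are new.

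Optimistic elimination with average Bellman errors is due to Jiang et al. [9], who assume low Bellman rank for the whole class. The determinant argument in Lemma 1 below is the standard one for linear eluder dimension [14].

Exponential lower bounds with linear $Q^*$ appear in [16, 15]. From them we take nearly orthogonal action features and wrong actions that usually end the episode. Our random menus are what extend realizability from $Q^*$ to entire paths. With resets, linearity of the KL-regularized optimal action values is known to suffice [6].

## 7 Proofs

### 7.1 Proof of Proposition 1

*Proof.* We have $g(y)=G_R(y,A^{\pi^R}(y,\cdot))\ge0$. When a sweep switches a state $y$, all later layers already play $\pi^R$ and all earlier layers still play $\pi_0$. The switch therefore raises $V(y)$ by $g(y)$ and raises $Q$ by $g(y)N_y$. No value decreases, which proves part 1. If $\sigma$ has switched the set $U$, summing over the steps gives

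$$Q^\sigma=Q^{\pi_0}+\sum_{y\in U}g(y)N_y,\qquad A^\sigma=A^{\pi_0}+\sum_{y\in U}g(y)\bar N_y. \tag{6}$$

Part 2 follows from (6), taking differences of consecutive policies for necessity.

For part 3, let $b=\pi_0[u]$ and $f=\sum_yu(y)\bar N_y$. The function $f$ is the advantage of $\pi_0$ when the reward is $u$. The performance difference lemma for that reward gives $\pi[u]=b+\pi[f]$.

By (1), $0\le b\le\pi_0[g]=J(\pi^R)-J(\pi_0)\le2$. By (6),

$$0\le\sum_yu(y)N_y\le Q^{\pi^R}-Q^{\pi_0}\le2,$$

so $\|f\|\le2$.

For any $Z\subseteq\mathcal S_h$, some sweep lists $Z$ first within layer $h$. Hence $\sum_{y\in Z}g(y)\bar N_y=A^\sigma-A^{\sigma'}$ for two policies $\sigma,\sigma'\in\mathfrak P(R)$, and this function is within $2e(R)$ of $\mathcal L$. The restriction of $u$ to $\mathcal S_h$ is a convex combination of the functions $g\mathbf 1_Z$. Summing over the $H$ layers shows that $f$ is within $2He(R)$ of $\mathcal L$. □

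### 7.2 Proof of Theorem 2

We begin with a fact about matrices.

**Lemma 1.** *Let $F$ be a $K\times K$ matrix of rank at most $D$, with $|F_{ti}|\le B$ and $F_{tt}\ge\alpha>0$ for all $t,i$. Suppose that a positive integer $q\le K/2$ satisfies*

$$\sum_t\sum_{i<t}|F_{ti}|\le\frac{\alpha K^2}{8q}.$$

*Then $3^q\le(1+4qDB^2/\alpha^2)^D$.*

*Proof.* Choose $2q$ indices uniformly at random. The expected absolute sum below the diagonal of the resulting principal submatrix is at most $(2q/K)^2\cdot\alpha K^2/(8q)=\alpha q/2$. Fix a choice that meets this bound. At most $q$ of its rows have absolute sum greater than $\alpha/2$ below the diagonal. Keep $q$ of the other indices and relabel them $1,\dots,q$ in order. Then $\sum_{i<t}F_{ti}^2\le\alpha^2/4$ for every $t\le q$.

Among the columns of this submatrix, choose a basis of the column space with the largest volume. By Cramer's rule, every column is a combination of the basis columns with coefficients in $[-1,1]$. Padding with zeros, we obtain $F_{ti}=\langle w_t,z_i\rangle$ with $w_t\in[-B,B]^D$ and $z_i\in[-1,1]^D$.

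Let $\lambda=\alpha^2/(4DB^2)$ and $\Lambda_t=\lambda I+\sum_{i<t}z_iz_i^\top$. Then $w_t^\top\Lambda_tw_t\le\alpha^2/2$. Since $\langle w_t,z_t\rangle\ge\alpha$, the Cauchy–Schwarz inequality gives $z_t^\top\Lambda_t^{-1}z_t\ge2$. Thus $\det\Lambda_{t+1}\ge3\det\Lambda_t$. The trace of $\Lambda_{q+1}$ is at most $D(\lambda+q)$, so

$$3^q\lambda^D\le\det\Lambda_{q+1}\le(\lambda+q)^D.\qquad□$$

*Proof of Theorem 2.*

**Concentration.** Let $\mathcal T$ consist of the net $\mathcal N$, the functions $g_c-\ell_c$ for $c\in\mathcal C$, and all functions of the form (4) built from a list of at most $K$ candidates. This class does not depend on the data. It has at most $(K+2)|\mathcal C|^K$ members, each bounded by 6.

Given the past, the episodes of iteration $i$ are independent draws under $\pi_i$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every executed iteration $i$ satisfies

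$$|\hat J_i-J(\pi_i)|\le\beta,\qquad|\hat\pi_i[f]-\pi_i[f]|\le\beta\quad\text{for all }f\in\mathcal T. \tag{7}$$

Assume (7) from now on, and fix any $R\in\mathcal R$ with $e(R)\le\zeta$.

**Optimism.** Let $g$ be the gain of $\pi^R$. Since $\pi^R\in\mathfrak P(R)$ and $\|A^{\pi^R}\|\le2$, some $\ell_c\in\mathcal N$ satisfies $\|\ell_c-A^{\pi^R}\|\le2\zeta$. For $c=(R,\ell_c)$, the Lipschitz property of $G_R$ gives $\|g_c-g\|\le2\zeta$. We show that $c$ passes both tests with $v=J(\pi^R)$ at every iteration.

By (1), the population version of the left side of (3) is at most $4H\zeta\le\beta$. With (7), the value test holds.

Let $u=u^c_{t,k}$ and $u'=\min\{u,g\}$. Since $0\le u\le g_c$, we have $0\le u'\le g$ and $\|u-u'\|\le2\zeta$. Apply part 3 of Proposition 1 to $u'$ to obtain $b$ and $f$. The element of $\mathcal L$ closest to $f$ has norm at most $2+2H\zeta\le3$. Hence some $\ell\in\mathcal N$ satisfies $\|f-\ell\|\le(2H+1)\zeta$. For every policy $\pi$,

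$$|\pi[u]-b-\pi[\ell]|\le H(2H+3)\zeta\le\beta.$$

With (7), the overlap test holds. The algorithm therefore completes all $K$ iterations, and

$$v_t\ge J(\pi^R)\qquad\text{for all }t\le K. \tag{8}$$

**Shared and private gains.** For $t<k\le K$, let $u_{t,k}$ be the function (4) for the candidate selected at iteration $k$. Let $b_{t,k}$ and $\ell_{t,k}$ be its witnesses in (5). By (3), (5) and (7),

$$\big|v_t-J(\pi_i)-\pi_i[g_t-\ell_t]\big|\le5\beta\qquad(i<t), \tag{9}$$

$$\big|\pi_i[u_{t,k}]-b_{t,k}-\pi_i[\ell_{t,k}]\big|\le5\beta\qquad(i\le t<k). \tag{10}$$

At every state,

$$u_{t,k}=\min\Big\{g_t,\max_{t<j\le k}g_j\Big\}-\min\Big\{g_t,\max_{t<j<k}g_j\Big\}.$$

The sum over $k$ telescopes, which gives

$$g_t=\sum_{k>t}u_{t,k}+p_t,\qquad p_t=\Big(g_t-\max_{k>t}g_k\Big)_+=\max_{k\ge t}g_k-\max_{k>t}g_k. \tag{11}$$

The private parts $p_t$ are nonnegative, and $\sum_tp_t=\max_kg_k\le3$. Thus, for every policy $\pi$,

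$$\sum_{t=1}^K\pi[p_t]\le3H. \tag{12}$$

**A low-rank matrix.** Since $\pi_0\in\mathfrak P(R)$, some $\ell^\circ\in\mathcal L$ satisfies $\|\ell^\circ-A^{\pi_0}\|\le\zeta$. By (1), $|J(\pi)-J(\pi_0)-\pi[\ell^\circ]|\le\beta$ for every $\pi$. For all $t,i\le K$, define

$$F_{ti}=v_t-J(\pi_0)-\sum_{k>t}b_{t,k}+\pi_i\Big[\ell_t-\ell^\circ-\sum_{k>t}\ell_{t,k}\Big].$$

Each $\pi_i[\cdot]$ is a linear functional on $\mathcal L$, so $F$ has rank at most $d+1$. Its entries are bounded by $14KH$. For $i\le t$, equations (10) and (11) give

$$\Big|F_{ti}-\big(v_t-J(\pi_i)-\pi_i[g_t-\ell_t]\big)-\pi_i[p_t]\Big|\le\beta+5(K-1)\beta. \tag{13}$$

Below the diagonal, (9) and (13) give $|F_{ti}|\le\pi_i[p_t]+6K\beta$. By (12) and (2),

$$\sum_t\sum_{i<t}|F_{ti}|\le3HK+3K^3\beta\le\frac{\epsilon K^2}{32q}.$$

On the diagonal, $\pi_t[g_t-\ell_t]=0$ because $g_t(s)=\ell_t(s,\pi_t)$. Using (8), (13) and $p_t\ge0$,

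$$F_{tt}\ge J(\pi^R)-J(\pi_t)-6K\beta.$$

Suppose that $J(\pi_t)<J(\pi^R)-\epsilon/2$ for all $t$. Then $F_{tt}\ge\epsilon/4$ for all $t$, and Lemma 1 with $\alpha=\epsilon/4$ gives

$$3^q\le\Big(1+\frac{64\,q\,(d+1)(14KH)^2}{\epsilon^2}\Big)^{d+1}.$$

Since $K\le193Hq/\epsilon$, this implies $q\le C_1d\,(\iota+\log q)$ for an absolute constant $C_1$. That is false for $q=\lceil C_0d\iota\rceil$ once $C_0$ is large enough.

Hence some $\pi_t$ has value at least $J(\pi^R)-\epsilon/2$. By (7), the final selection loses at most $2\beta\le\epsilon/2$ more. □

### 7.3 Proof of Theorem 1

*Proof.* Run Algorithm 1 with each accuracy $\epsilon_j=2^{j-1}\epsilon\le1$ for $j\ge0$, dividing a failure probability of $\delta/2$ among the runs. Estimate the value of each output within $\epsilon/4$ from fresh episodes, with total failure probability $\delta/2$. Return the output with the best estimate. This selection loses at most $\epsilon/2$.

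By (2), the run with accuracy $\epsilon_j$ has $K=\tilde O(dH/\epsilon_j)$, $\beta^{-1}=\tilde O(d^2H/\epsilon_j^2)$ and $\log|\mathcal C|=\tilde O(d)+\log|\mathcal R|$. Summing $Kn$ over the runs gives the stated number of episodes, which also covers the final estimates.

Fix $R$ and put $x=C_2\,dH^{3/2}\iota\sqrt{e(R)}$. For a large absolute constant $C_2$, every run with $\epsilon_j\ge x$ satisfies the condition $e(R)\le\zeta$ of Theorem 2. If $x\le1/2$, some run has $x\le\epsilon_j\le\max\{2x,\epsilon/2\}$, so $J(\pi^R)-J(\hat\pi)\le\epsilon+2x$. If $x>1/2$, the difference is at most $2<4x$. □

### 7.4 Proof of Theorem 3

*Proof.*

**Construction.** Let $m=2^H$, $\rho=1/(4H)$ and $d_0=45H^3$. There are unit vectors $x_1,\dots,x_m\in\mathbb R^{d_0}$ with $|\langle x_a,x_b\rangle|\le\rho$ for $a\ne b$. Indeed, by Hoeffding's inequality, normalized random sign vectors fail with probability at most $m^2e^{-\rho^2d_0/2}<1$.

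Let $M$ be a large integer. There are $M$ *stop* actions, numbered first, and $m$ further actions labelled by $[m]$. Each layer after the first has a dead state and *menu states* $(X,j)$, where $X\subseteq[m]$ and $j\in[M]$. The tag $j$ is drawn uniformly and independently at each transition, and has no effect on the dynamics. The initial state has menu $[m]$.

The dead state leads to the next dead state with reward 0. At a menu state, so do the stop actions and the actions outside $X$.

The family is indexed by a secret action $a^*\in[m]$. Put

$$\kappa(a)=\frac{\rho+\langle x_a,x_{a^*}\rangle}{1+\rho},\qquad p=\frac{2\rho}{1+\rho}.$$

Then $\kappa(a^*)=1$, and $\kappa(a)\in[0,p]$ otherwise. In layer $H$, an action $a\in X$ pays $\kappa(a)-2\rho$. In earlier layers it pays $-2\rho$ and has the following effect.

- If $a=a^*$, the next menu is $[m]$.
- If $a\ne a^*$, the next state is dead with probability $1-p$. Otherwise the next menu omits $a$ and contains each $b\ne a$ independently with probability $(\rho+\langle x_a,x_b\rangle)/(2\rho)$.

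In both cases,

$$\Pr(\text{the next state has a menu containing }a^*)=\kappa(a). \tag{14}$$

All tail sums of rewards lie in $[-1/2,1]$.

For every policy $\pi$, the value of an action $a\in X$ in layer $h$ does not depend on the menu state. Denote it by $Q^\pi_h(a)$. For $a\ne a^*$ we have $Q^\pi_h(a)\le p-2\rho<0$. Thus $\pi^*$ plays $a^*$ when it is on the menu and stops otherwise, and $J(\pi^*)=1-2\rho H=1/2$.

The feature map has one block per layer. At a menu state, the block of its layer equals $\mathbf 1\{a\in X\}(1,x_a)$. All other entries are zero. This map does not depend on $a^*$, and $d=H(d_0+1)\le46H^4$.

Call a layer $h\ge2$ *$\eta$-regular* for $\pi$ if there is a number $w$ such that, for every action $a\in[m]$ taken from a menu containing it in layer $h-1$,

$$\big|\mathbb E[V^\pi(s_h)\mid a]-w\,\kappa(a)\big|\le\eta.$$

The function $w\kappa(a)-2\rho$ is linear in $(1,x_a)$, and so are the rewards of layer $H$. If all layers $h\ge2$ are $\eta$-regular, then $Q^\pi$ is within $\eta$ of the feature span, and $e(\pi)\le2\eta$.

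**Part 1.** Suppose that $\pi$ has the following two properties in layer $h$.

- At every menu state, it puts mass at most $m/M$ on $X\setminus\{a^*\}$.
- There is $\mu\in[0,1]$ with $|\pi(a^*|X,j)-\mu|\le m/M$ whenever $a^*\in X$.

Then $V^\pi(X,j)$ is within $2m/M$ of $\mu\,Q_h^\pi(a^*)\mathbf 1\{a^*\in X\}$. By (14), the layer is $(2m/M)$-regular.

The uniform policy has both properties. So does every policy $\mathrm{greedy}(Q^\sigma)$, including $\pi^*$: it plays $a^*$ when $a^*\in X$ and $Q^\sigma_h(a^*)>0$, and stops otherwise. Both properties are preserved under mixtures. This covers policy iteration and conservative policy iteration.

An iterate of natural policy gradient gives each $a\in X$ a weight $\omega_h(a)$ that does not depend on the menu, and gives every other action weight 1. For $a\ne a^*$ we have $\omega_h(a)\le1$, because $Q^\sigma_h(a)<0$ for every policy $\sigma$. The stop actions have total weight $M$, which gives the first property. When $a^*\in X$, the total weight lies between $M+\omega_h(a^*)$ and $M+\omega_h(a^*)+m$. This gives the second property with $\mu=\omega_h(a^*)/(M+\omega_h(a^*))$.

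All policies of part 1 therefore have $e(\pi)\le4m/M$.

**Part 2.** Generate a uniformly random greedy sweep by giving each state $y$ an independent uniform time $T_y\in[0,1]$ and ordering each layer by these times. Fix a layer $h\ge2$ and an action $a\in[m]$. Let $P_y$ be the probability that $a$, taken from a menu containing it, leads to $y\in\mathcal S_h$. Define

$$W(\tau)=\sum_yP_y\mathbf 1\{T_y\le\tau\},$$

where the sum runs over the states of layer $h$ whose menu contains $a^*$.

By (14), $\mathbb EW(\tau)=\tau\kappa(a)$. The random tag ensures $P_y\le1/M$, so $\sum_yP_y^2\le1/M$. Put $\eta=M^{-1/3}$. For fixed $\tau$, Hoeffding's inequality gives

$$\Pr\big(|W(\tau)-\tau\kappa(a)|>\eta\big)\le2e^{-2M^{1/3}}.$$

Take a union bound over $h$, $a$ and a grid of spacing at most $\eta$ in $[0,1]$. Since $W$ is nondecreasing, with probability at least $1-2mH(M^{1/3}+2)e^{-2M^{1/3}}$ we have

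$$|W(\tau)-\tau\kappa(a)|\le2\eta\qquad\text{for all }h,\ a\text{ and }\tau. \tag{15}$$

Assume (15), and let $\sigma$ be a policy on the sweep. In all layers but one it equals $\pi_0$ or $\pi^*$, and those layers are $(2m/M)$-regular by the argument of part 1. In the remaining layer $h$, the switched states are those with $T_y\le\tau$ for some $\tau$. A switched menu state has value $Q^{\pi^*}_h(a^*)\mathbf 1\{a^*\in X\}$. An unswitched one has value at most $m/M$ in absolute value. If $h\ge2$, then (15) shows that this layer is $(2\eta+m/M)$-regular, with $w=\tau Q_h^{\pi^*}(a^*)$.

Hence $e(\sigma)\le4M^{-1/3}+4m/M$. Parts 1 and 2 follow by taking $M$ large enough in terms of $H$ and $\xi$.

**Part 3.** Consider a reference MDP with no secret action. In it, every action on a menu pays $-2\rho$ and follows the transition rule for $a\ne a^*$. The learner's runs in the reference MDP and in the member indexed by $a^*$ can be coupled to agree until the learner plays $a^*$ or reaches a menu state in layer $H$.

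Draw $a^*$ uniformly from $[m]$, independently of the reference run. That run plays at most $NH$ distinct actions, so it plays $a^*$ with probability at most $NH/m$. It reaches a menu state in layer $H$ with probability at most $Np^{H-1}\le N2^{-H}$.

Every first action other than $a^*$ has optimal value at most 0. So $J(\hat\pi)>1/4$ requires $\hat\pi(a^*|s_1)>1/2$, and the output of the reference run meets this condition for at most one value of $a^*$. The success probability, averaged over $a^*$, is therefore at most

$$\frac{NH+N+1}{2^H}\le\frac{N(H+2)}{2^H}.$$

This is at least $1/2$ only if $N\ge2^{H-1}/(H+2)$. □
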